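\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bC}{\bar{\mathcal{C}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Bayesian Composite Risk Control over Long Horizons:\\
A Hamilton--Jacobi Limit and an Impossibility Theorem\\ for Risk-Averse Learning}
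\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by Ma, Chen and Xu \cite{MCX}, we study discounted control problems in which
the law of a finitely supported noise is learned by Bayes' rule and costs are assessed by
nested Bayesian composite risk (BCR) measures. The existing theory fixes the discount
factor $\gamma$ and lets the sample size grow. We determine what the model does when the
sample size is proportional to the horizon $1/(1-\gamma)$, which is the position of a
decision maker who learns while acting. The normalized value converges to the unique
bounded viscosity solution of a first-order Hamilton--Jacobi equation. The limit depends
neither on the prior nor on the outer risk measure, and it is shared by every nested model
whose one-step risk is a consistent function of the observed counts. We then prove an
impossibility theorem. For a law invariant convex inner risk measure, such models recover
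the true values, or achieve sublinear regret, if and only if that measure is the
expectation or the essential supremum. For every other inner measure, a single problem
with two actions and two outcomes forces linear regret on all of these models, although
the policy that freezes its belief when planning has sublinear regret. Finally, we give two
time consistent modifications of the belief update. One restores accurate values
uniformly in $\gamma$, and the other restores sublinear regret in cyclic problems.
\end{abstract}

\section{Introduction}

In stochastic optimal control (SOC) and Markov decision processes (MDP), a decision maker
(DM) usually faces two kinds of uncertainty. The noise is random, which is aleatoric
uncertainty, and its distribution is unknown, which is epistemic uncertainty. Aversion to
the first is expressed in a time consistent way by nesting one-step risk measures
\cite{Rus}. The second is handled by updating a posterior distribution and adding it to the
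state.

Several models combine the two devices. Lin, Ren and Zhou \cite{LRZ} apply a risk measure,
under the posterior, to the expected cost-to-go. Bielecki, Cialenco and Ruszczy\'nski
\cite{BCR} derive a two-layer recursion from axioms when the parameter set is finite.
Related recursions based on data-driven ambiguity sets appear in \cite{ES,BCCCJ}. Ma, Chen
and Xu \cite{MCX} propose the Bayesian composite risk (BCR) model, which has an inner risk
measure for the noise and an outer risk measure for the parameter. Its policy anticipates
future learning. This separates it from the episodic approach \cite{SZLW,HHL}, where the
DM freezes the posterior, solves the resulting problem, and plans again when data arrive.

The statistical case for these models is that they learn the problem the DM would solve if
the distribution were known. Convergence of values and policies is studied in
\cite{MCX,SZLW,HHL}, and asymptotic normality for a frozen posterior in \cite{SZLW,WZ}. In
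these results $\gamma$ is fixed and the sample size $n$ tends to infinity. However, a
discounted objective puts nearly all its weight on times of order $1/(1-\gamma)$. A DM who
collects data while acting therefore takes the decisions that matter when $(1-\gamma)n$ is
of order one. At that point one observation moves the posterior by about $1/n$ and the
cost-to-go by about $1/((1-\gamma)n)$, which is as large as a stage cost. An expectation
averages this movement out. A risk-averse inner measure charges for it in every period.

Instances of this effect are known in finance. Learning creates a hedging demand
\cite{Bre} and priced long-run risk under Epstein--Zin utility \cite{CJL,AS}, and a
Bayesian investor with negative power utility acts, as the horizon grows, as if the drift
took its worst value \cite{BG}. These results concern particular utility functions.
Hamilton--Jacobi--Bellman limits of risk-neutral Bayesian bandits are derived in
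\cite{ZIY}. There are also rigidity theorems of an axiomatic kind, for law invariant time
consistent functionals \cite{KS}, for dynamic programming under epistemic uncertainty
\cite{BGPJD}, and for prior-by-prior updating of ambiguity sets \cite{Yan}. To our
knowledge, no earlier work identifies the limit of risk-averse Bayesian control when data
and horizon grow together, or decides which risk measures permit learning in that regime.
We do both. The contributions are the following.

\begin{itemize}
\item \textbf{The limit.} Let $N$ be the vector of observed counts. If $\gamma\to1$ and
$(1-\gamma)N\to y$, the normalized value converges to the solution of
\[
W(y)=G\big(y/|y|,\nabla W(y)\big),
\]
where $G(\theta,p)$ is the optimal long-run risk per period when the noise law is $\theta$
and outcome $i$ carries an extra cost $p_i$ (Theorem~\ref{thm:HJ}). The true value is
$G(\theta,0)$. It is recovered when the sample is much longer than the horizon. When the
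ratio of sample size to horizon tends to zero, the limit of a risk-averse model no longer
depends on the data (Theorem~\ref{thm:regimes}).

\item \textbf{Impossibility.} The limit is correct in all problems, and sublinear regret is
attainable, exactly when the inner measure is the expectation or the essential supremum
(Theorems~\ref{thm:regret} and~\ref{thm:dichotomy}). The failure cannot be removed by
another prior of full support, another standard outer measure, or a shrinking ambiguity
set.

\item \textbf{Remedies.} Time consistency can be kept if the model uses the order of the
observations. Nested confidence sets give a value error of order $\sqrt{(\log n)/n}$ for
all discount factors at once (Theorem~\ref{thm:cap}). Sparse updating gives sublinear
regret on the class of problems where the impossibility is proved (Theorem~\ref{thm:thin}).
\end{itemize}

The paper is organized as follows. Section 2 collects facts about risk measures and
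Section 3 defines the models. Section 4 derives the limit equation. Section 5 proves the
impossibility theorem, Section 6 gives the remedies, and Section 7 concludes. The
comparison principle is proved in the appendix.

\section{Preliminaries}

\subsection{The control problem}

The noise takes values in $\Xi=\{1,\dots,m\}$, and functions on $\Xi$ are identified with
vectors in $\R^m$. Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative
interior, $\theta_{\min}=\min_i\theta_i$, and $e_i$ the $i$-th unit vector. Put
$\cO=(0,\infty)^m$. For a nonzero $y\ge0$ write $|y|=\sum_iy_i$ and $x(y)=y/|y|$. The
Euclidean norm is $\|\cdot\|$, and $\spn(f)=\sup f-\inf f$.

A \emph{problem} consists of nonempty sets $\cS$ and $\cA$ of states and actions, a
transition map $g:\cS\times\cA\times\Xi\to\cS$, and a cost
$\cC:\cS\times\cA\times\Xi\to[0,\bC]$. At time $t=0,1,\dots$ the DM has seen
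$\boldsymbol\xi^t=(\xi_1,\dots,\xi_t)$ and chooses $a_t$. The cost
$\cC(s_t,a_t,\xi_{t+1})$ is then paid and $s_{t+1}=g(s_t,a_t,\xi_{t+1})$. Under
$\Prob_\theta$ the $\xi_t$ are independent with law $\theta$. The count vector is
$N_t=\sum_{k\le t}e_{\xi_k}$. Throughout, $\gamma\in(0,1)$ and
\[
\ve:=1-\gamma .
\]

\subsection{Risk measures}

A risk measure $R$ is \emph{monetary} if it is nondecreasing, $R(Z+c)=R(Z)+c$ for constants
$c$, and $R(0)=0$. It is then $1$-Lipschitz in the supremum norm. It is \emph{star-shaped}
\cite{Cas} if $R(tZ)\ge tR(Z)$ for $t\ge1$. Convex measures are star-shaped, and so are
positively homogeneous ones such as VaR.

The \emph{inner} risk measure $\rho$ is a law invariant convex monetary risk measure on
$L^\infty[0,1]$. We write $\rho_\theta(Z)$ for the risk of $Z(\xi)$ when $\xi$ has law
$\theta$. We use the Kusuoka representation; see \cite{JST} and \cite[Sections
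4.5--4.6]{FS}. It provides a set $\mathcal W$ of concave nondecreasing functions
$w:[0,1]\to[0,1]$ with $w(0)=0$, $w(1)=1$, and a penalty $\alpha:\mathcal W\to[0,\infty)$
with infimum zero, such that
\begin{equation}\label{eq:kus}
\rho(X)=\sup_{w\in\mathcal W}\Big\{c+\int_c^\infty w\big(\Prob(X>z)\big)\,dz-\alpha(w)\Big\}
\quad\text{for any constant }c\le X .
\end{equation}
The next lemma lists the consequences we need.

\begin{lemma}\label{lem:rho}
Let $\theta\in\Delta^\circ$ and $Z\in\R^m$. The following assertions hold.
\begin{itemize}
\item[(i)] $\rho_\theta(Z)\ge\theta\cdot Z$.
\item[(ii)] $|\rho_{\theta'}(Z)-\rho_\theta(Z)|\le
2\theta_{\min}^{-1}\|\theta'-\theta\|_\infty\spn(Z)$ for all $\theta'\in\Delta$.
\item[(iii)] If $\rho$ is not the expectation, there are $\kappa>0$ and $K\ge0$, depending
only on $\rho$, such that $\rho_\theta(Z)\ge\theta\cdot Z+\kappa\theta_{\min}\spn(Z)-K$, and
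$\rho_\theta(Z)\ge q\cdot Z-K$ for every $q\in\Delta$ with
$|q_i-\theta_i|\le\kappa\theta_i$ for all $i$.
\item[(iv)] If $\rho$ is not the essential supremum, then $\rho(M\mathbf 1_F)<M$ for some
$M>0$ and some event $F$ with $0<\Prob(F)<1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because $w(u)\ge u$ and $\inf\alpha=0$.

Part (ii). Let $\delta=2\|\theta'-\theta\|_\infty/\theta_{\min}$. The claim is trivial if
$\delta\ge1$. Otherwise $\theta'\le(1+\delta)\theta$ and $\theta\le(1+\delta)\theta'$. By
concavity and monotonicity, $u'\le(1+\delta)u$ implies
$w(u')\le(1+\delta)w(u)\le w(u)+\delta$. Integrate over $z\in[\min Z,\max Z)$ in
\eqref{eq:kus}.

Part (iii). Some $w\in\mathcal W$ is not the identity. Put $K=\alpha(w)$ and
$\kappa=2w(1/2)-1$. Concavity gives $\kappa>0$ and $w(u)\ge u+\kappa\min\{u,1-u\}$. For a
nonempty proper subset $F$ of $\Xi$ we have
\[
\kappa\min\{\theta(F),1-\theta(F)\}\ge\max\{\kappa\theta_{\min},\ q(F)-\theta(F)\}.
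\]
Apply this to $F=\{Z>z\}$ and integrate as before.

Part (iv). Choose $X$ and $c$ with $\rho(X)<c<\operatorname{ess\,sup}X$. Let $F=\{X>c\}$ and
$b=\operatorname{ess\,inf}X$. Then $b<c$, $0<\Prob(F)<1$ and $b+(c-b)\mathbf 1_F\le X$. Take
$M=c-b$.
\end{proof}

\section{Frequency consistent SOC/MDP models}

In this section we isolate the property of the BCR model that drives our results, and we
introduce the Hamiltonian of the limit equation.

\subsection{The BCR model and its relatives}

\begin{definition}\label{def:model}
A \emph{model} is a family $(R_N)$ of star-shaped monetary risk measures on $\R^m$, indexed
by count vectors $N\in\{0,1,\dots\}^m$. It is \emph{frequency consistent} if
$R_N(Z)\to\rho_\theta(Z)$ for every $Z$ whenever $|N|\to\infty$ and
$x(N)\to\theta\in\Delta^\circ$.
\end{definition}

Thus the one-step risk ignores the order of the data and converges when the frequencies do.
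By equicontinuity and Lemma~\ref{lem:rho}(ii), frequency consistency implies that for every
$z>0$ and compact $\cK\subset\Delta^\circ$,
\begin{equation}\label{eq:unif}
\sup\big\{|R_N(Z)-\rho_{x(N)}(Z)|:\ \spn(Z)\le z,\ |N|=n,\ x(N)\in\cK\big\}\to0
\quad(n\to\infty).
\end{equation}
The value function of a model is the unique bounded solution of the Bellman equation
\begin{equation}\label{eq:bell}
V^\gamma(s,N)=\inf_{a\in\cA}R_N\big[\cC(s,a,\xi)+\gamma V^\gamma(g(s,a,\xi),N+e_\xi)\big],
\end{equation}
where the bracket is a function of $\xi$. It exists by contraction, and
$0\le\ve V^\gamma\le\bC$. A policy is \emph{optimal} if it always selects a minimizer in
\eqref{eq:bell}. The true value function solves
\begin{equation}\label{eq:true}
V^\gamma_\theta(s)=\inf_{a\in\cA}Q^\gamma_\theta(s,a),\qquad
Q^\gamma_\theta(s,a):=\rho_\theta\big[\cC(s,a,\xi)+\gamma V^\gamma_\theta(g(s,a,\xi))\big].
\end{equation}

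The BCR model of \cite{MCX} is $R_N=\rho_{\mu_N}\circ\rho_\theta$. Here
$\mu_N(d\theta)\propto\prod_i\theta_i^{N_i}\mu(d\theta)$ is the posterior for a prior $\mu$
on $\Delta$, and $\rho_{\mu_N}$ is a law invariant outer measure $\rho^{\rm out}$ applied to
$\theta\mapsto\rho_\theta(Z)$ under $\mu_N$.

\begin{proposition}\label{prop:bcr}
Assume: (a) $\mu$ has full support; (b) $\rho^{\rm out}$ is monetary and star-shaped, and
$\rho^{\rm out}(Y_k)\to0$ whenever the $Y_k$ are uniformly bounded and tend to zero in
probability. Then the BCR model is frequency consistent.
\end{proposition}

\begin{proof}
The composition is monetary and star-shaped because both factors are. Let $|N|\to\infty$,
$x(N)\to\theta\in\Delta^\circ$ and $r>0$. The density of $\mu_N$ with respect to $\mu$ at
$\theta'$ is proportional to $\exp(-|N|\,\mathrm{KL}(x(N)\|\theta'))$. Eventually this
divergence is at least $r^2/8$ when $\|\theta'-\theta\|_1>r$, by Pinsker's inequality, and
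at most $r^2/16$ on a fixed neighborhood of $\theta$. That neighborhood has positive prior
mass, so $\mu_N\to\delta_\theta$ weakly. By Lemma~\ref{lem:rho}(ii), condition (b) applies
to $\rho_{\theta'}(Z)-\rho_\theta(Z)$ with $\theta'\sim\mu_N$.
\end{proof}

Condition (b) holds for the expectation, for VaR and AVaR at levels in $(0,1)$, for
spectral risk measures and for the entropic measure.

\begin{example}
The plug-in model $R_N=\rho_{x(N)}$, with $R_0$ arbitrary, is frequency consistent. So is
the distributionally robust model $R_N=\sup_{\theta\in\Theta_N}\rho_\theta$ when $\Theta_N$
is a Wasserstein or Kullback--Leibler ball around $x(N)$ whose radius tends to zero as
$|N|\to\infty$.
\end{example}

\subsection{The long-run risk per period}

For $\theta\in\Delta^\circ$, $p\in\R^m$ and bounded $h:\cS\to\R$, define
\[
(\cT_{\theta,p}h)(s)=\inf_{a\in\cA}\rho_\theta\big[\cC(s,a,\xi)+p_\xi+h(g(s,a,\xi))\big].
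\]
To speak of a risk per period, we need the initial state to have a bounded influence.

\begin{assumption}\label{ass:span}
For every compact $\cK\subset\Delta^\circ$ there is $B>0$ such that
$\spn(\cT^n_{\theta,p}0)\le B_p:=B(1+\spn(p))$ for all $n\ge1$, $\theta\in\cK$ and
$p\in\R^m$.
\end{assumption}

No convexity or continuity of the problem is required. The next example gives two classes
in which the assumption holds.

\begin{example}\label{ex:span}
(a) Suppose there is $L$ such that, for all $s,s'$ and every strategy from $s$, some
strategy from $s'$ reaches the same state after $L$ steps along every noise sequence. The
total costs along each sequence then differ by at most $L\bC$, so
$\spn(\cT^n_{\theta,p}0)\le L\bC$. This covers single-state problems and inventory problems
in which the stock may be adjusted to any level in a bounded range.

(b) A problem is \emph{cyclic} if $\cS$ is a disjoint union of
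$\cS_0=\{s_0\},\cS_1,\dots,\cS_{L-1}$ and $g$ sends states in $\cS_j$ to $\cS_{j+1}$, with
indices modulo $L$. In other words, an arbitrary $L$-stage problem is repeated. Normalize
$\min p=0$ and put $c=\bC+\spn(p)$ and $u_n=\cT^n_{\theta,p}0$. Then $0\le u_{n+1}-u_n\le c$.
If $s$ is $j\le n$ steps before $s_0$, then $0\le u_n(s)-u_{n-j}(s_0)\le jc$. Hence
$\spn(u_n)\le2Lc$.
\end{example}

\begin{lemma}\label{lem:G}
Under Assumption~\ref{ass:span}, $G(\theta,p):=\lim_nn^{-1}(\cT^n_{\theta,p}0)(s)$ exists and
does not depend on $s$. Moreover, the following assertions hold for
$\theta,\theta'\in\cK$.
\begin{itemize}
\item[(i)] For every $\eta>0$ there are functions $h^\pm$ with $0\le h^+\le2B_p$,
$-2B_p\le h^-\le0$ and
\[
\cT_{\theta,p}h^+\le h^++G(\theta,p)+\eta,\qquad\cT_{\theta,p}h^-\ge h^-+G(\theta,p)-\eta .
\]
\item[(ii)] $G(\theta,\cdot)$ is nondecreasing, $G(\theta,p+c)=G(\theta,p)+c$ for constants
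$c$, and there is $L_\cK$ such that
$|G(\theta,p)-G(\theta',p)|\le L_\cK\|\theta-\theta'\|(1+\spn(p))$.
\item[(iii)] $|V^\gamma_\theta(s)-G(\theta,0)/\ve|\le2B$ for all $s$ and $\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\cT=\cT_{\theta,p}$ and $u_n=\cT^n0$. The operator $\cT$ is monotone and commutes with
the addition of constants. Hence $\sup u_n$ is subadditive and $\inf u_n$ is superadditive.
By Fekete's lemma and Assumption~\ref{ass:span}, both have the same growth rate $G$, and
$\inf u_n\le nG\le\sup u_n$. Thus $|u_n-nG|\le B_p$.

Part (i). We may assume $\eta=B_p/n$ for an integer $n$. Let
$h=\min_{0\le k<n}\{u_k-k(G+\eta)\}$, so that $-2B_p\le h\le0$. Since
$u_n-n(G+\eta)\le0=u_0$,
\[
\cT h\le G+\eta+\min_{1\le k\le n}\{u_k-k(G+\eta)\}\le G+\eta+h .
\]
Take $h^+=h+2B_p$. In the same way, take $h^-=\max_{0\le k<n}\{u_k-k(G-\eta)\}-2B_p$.

Part (ii). The first two properties are inherited from $\cT$. By Lemma~\ref{lem:rho}(ii),
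\[
\cT_{\theta',p}h^+\le h^++G(\theta,p)+\eta+
2\theta_{\min}^{-1}\|\theta-\theta'\|(\bC+\spn(p)+2B_p).
\]
Iterate this inequality, let $\eta\downarrow0$, and exchange $\theta$ and $\theta'$.

Part (iii). With $p=0$, the function $f=h^++(G+\eta)/\ve$ satisfies $\cT(\gamma f)\le f$.
Therefore $V^\gamma_\theta\le f$. The lower bound follows from $h^-$.
\end{proof}

\section{The Hamilton--Jacobi limit}

\subsection{Convergence of the value function}

Consider the equation
\begin{equation}\label{eq:HJ}
W(y)=G\big(x(y),\nabla W(y)\big),\qquad y\in\cO .
\end{equation}
A bounded upper semicontinuous $U$ is a viscosity \emph{subsolution} if
$U(y)\le G(x(y),\nabla\phi(y))$ whenever $\phi$ is $C^1$ near $y$ and $U-\phi$ has a local
maximum at $y$. A bounded lower semicontinuous \emph{supersolution} satisfies the reverse
inequality at local minima, and a \emph{solution} is both. No boundary condition is needed,
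because counts never decrease. The following lemma, proved in the appendix, makes this
precise.

\begin{lemma}[Comparison]\label{lem:comp}
Under Assumption~\ref{ass:span}, every subsolution of \eqref{eq:HJ} lies below every
supersolution.
\end{lemma}

We can now state the first main result.

\begin{theorem}\label{thm:HJ}
Under Assumption~\ref{ass:span}, equation \eqref{eq:HJ} has a unique bounded continuous
viscosity solution $W$. For every frequency consistent model and every compact
$\mathcal Y\subset\cO$,
\[
\lim_{\gamma\uparrow1}\ \sup_{s\in\cS}\ \sup_{N:\,\ve N\in\mathcal Y}
\big|\ve V^\gamma(s,N)-W(\ve N)\big|=0 .
\]
\end{theorem}

Two comments may help before the proof. First, $G$ involves only the problem and the inner
measure, so the prior and the outer measure leave no trace in the limit. Second, the true
normalized value tends to $G(\theta,0)$ by Lemma~\ref{lem:G}(iii). The model instead
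evaluates a problem in which outcome $i$ costs an extra $\partial_iW$, the effect of that
observation on all later assessments. The proof combines the half-relaxed limits of
\cite{BS} with the perturbed test functions of \cite{Ev}.

\begin{proof}
For $y\in\cO$ define
\[
\overline U(y)=\limsup_{\ve\downarrow0,\ \ve N\to y}\ \sup_s\ve V^\gamma(s,N),\qquad
\underline U(y)=\liminf_{\ve\downarrow0,\ \ve N\to y}\ \inf_s\ve V^\gamma(s,N).
\]
These functions are bounded, and are upper and lower semicontinuous respectively. We show
that $\overline U$ is a subsolution.

Let $\overline U-\phi$ have a local maximum at $y$. After adding a constant and
$\|\cdot-y\|^2$ to $\phi$, we may assume that the maximum is zero and is strict on a closed
ball $\B\subset\cO$ centered at $y$. Put $\theta=x(y)$ and $p=\nabla\phi(y)$. Fix $\eta>0$,
let $h=h^+$ be given by Lemma~\ref{lem:G}(i), and set
\[
M_\ve=\sup\{\ve V^\gamma(s,N)-\ve h(s)-\phi(\ve N):\ s\in\cS,\ \ve N\in\B\}.
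\]
Let $(s_\ve,N_\ve)$ attain this supremum up to $\ve^2$. By the definition of
$\overline U(y)$, there is a sequence $\ve\downarrow0$ along which $\liminf M_\ve\ge0$. Every
cluster point $y'$ of $\ve N_\ve$ along it satisfies $\overline U(y')-\phi(y')\ge0$. Hence
$\ve N_\ve\to y$ and $M_\ve\to0$.

Put $c_\ve=(\phi(\ve N_\ve)+M_\ve)/\ve$, so that $\ve c_\ve\to\overline U(y)$. We have
$V^\gamma(s_\ve,N_\ve)\ge c_\ve+h(s_\ve)-\ve$ and, uniformly in $s'$ and $i$,
\[
\gamma V^\gamma(s',N_\ve+e_i)\le\gamma c_\ve+h(s')+p_i+o(1).
\]
The vectors $\cC(s,a,\cdot)+p+h(g(s,a,\cdot))$ form a bounded set. Thus \eqref{eq:bell},
\eqref{eq:unif} and Lemma~\ref{lem:rho}(ii) give
\[
c_\ve+h(s_\ve)\le\gamma c_\ve+(\cT_{\theta,p}h)(s_\ve)+o(1)
\le\gamma c_\ve+h(s_\ve)+G(\theta,p)+\eta+o(1).
\]
Letting $\ve\downarrow0$ and then $\eta\downarrow0$, we obtain $\overline U(y)\le G(\theta,p)$.

The same argument, with $h^-$, an infimum in $M_\ve$ and all inequalities reversed, shows
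that $\underline U$ is a supersolution. By Lemma~\ref{lem:comp},
$\overline U\le\underline U$. The two functions therefore coincide and form a continuous
solution, and their equality implies the asserted uniform convergence. Uniqueness also
follows from Lemma~\ref{lem:comp}.
\end{proof}

\subsection{Three regimes}

We next examine how the limit depends on the ratio of sample size to horizon. Two lower
bounds are needed, one for the equation and one for the model.

\begin{lemma}\label{lem:seg}
Let Assumption~\ref{ass:span} hold, and let $y\in\cO$, $q\in\Delta$, $b\in\R$ and $u>0$. If
$G(x(y+tq),p)\ge b+q\cdot p$ for all $p$ and all $t\in[0,u]$, then
\[
W(y)\ge(1-e^{-u})b+e^{-u}W(y+uq).
\]
\end{lemma}

\begin{proof}
Let $f(t)=b+e^{t-u}(W(y+uq)-b)$, so that $f=b+f'$. Define $U(y+tq)=\max\{W(y+tq),f(t)\}$ for
$t\in[0,u]$, and $U=W$ off this segment. Then $U$ is bounded and upper semicontinuous.
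Suppose $U-\phi$ has a local maximum at $z$. If $U(z)=W(z)$, then $W-\phi$ has one as well,
and the subsolution inequality holds. Otherwise $z=y+tq$ with $t<u$ and $U(z)=f(t)$. Moving
forward along the segment gives $q\cdot\nabla\phi(z)\ge f'(t)$, whence
$U(z)\le b+q\cdot\nabla\phi(z)\le G(x(z),\nabla\phi(z))$. So $U$ is a subsolution, and
$f(0)\le W(y)$ by Lemma~\ref{lem:comp}.
\end{proof}

Let $G^{\rm RN}(\theta)$ be the risk-neutral long-run cost, that is,
$\liminf_nn^{-1}\inf_s(\cT^n_{\theta,0}0)(s)$ computed with the expectation in place of
$\rho$. By Lemma~\ref{lem:rho}(i), $G(\theta,p)\ge G^{\rm RN}(\theta)+\theta\cdot p$. Taking
$q=\theta$ and $u\to\infty$ in Lemma~\ref{lem:seg} gives
\begin{equation}\label{eq:RN}
W(\lambda\theta)\ge G^{\rm RN}(\theta)\qquad(\lambda>0,\ \theta\in\Delta^\circ).
\end{equation}

\begin{lemma}\label{lem:minor}
Suppose $\rho$ is not the expectation. Let $\theta\in\Delta^\circ$, $Z^0\in\R^m$ and
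$\eta>0$. There are a neighborhood $\mathcal N$ of $\theta$ and an affine function
$\ell(Z)=q\cdot Z-b$, with $q\in\Delta$ and $\ell(Z^0)\ge\rho_\theta(Z^0)-\eta$, such that
every frequency consistent model satisfies
\[
R_N(Z)\ge\ell(Z)\quad\text{for all }Z\in\R^m
\]
whenever $x(N)\in\mathcal N$ and $|N|$ is large enough. If $Z^0=0$, one can take $q=\theta$.
\end{lemma}

\begin{proof}
Let $\ell_0$ be an affine function supporting $\rho_\theta$ at $Z^0$, with
$\ell_0(Z)=\theta\cdot Z$ if $Z^0=0$. Since $\rho_\theta$ is monetary, the gradient of
$\ell_0$ lies in $\Delta$ and $\ell_0(0)\le0$. Put
\[
\ell(Z)=(1-\delta)\ell_0(Z)+\delta\,\theta\cdot Z-\delta=:q\cdot Z-b .
\]
For small $\delta>0$ we have $\ell(Z^0)\ge\rho_\theta(Z^0)-\eta$, $b>0$, and
\[
\rho_\theta(Z)-\delta\ge\ell(Z)+\delta\big(\rho_\theta(Z)-\theta\cdot Z\big).
\]
The last term is nonnegative. By Lemma~\ref{lem:rho}(iii), there is $z>0$ such that it is
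at least $b$ when $\spn(Z)=z$. Choose a compact neighborhood
$\mathcal N\subset\Delta^\circ$ of $\theta$ such that $\rho_x\ge\rho_\theta-\delta/2$ on
$\{\spn(Z)\le z\}$ for $x\in\mathcal N$. By \eqref{eq:unif}, $R_N\ge\rho_\theta-\delta$ on
this set when $x(N)\in\mathcal N$ and $|N|$ is large. Hence $R_N\ge\ell$ there, and
$R_N(Z)\ge q\cdot Z$ when $\spn(Z)=z$. For such $Z$ and $t\ge1$, star-shapedness gives
$R_N(tZ)\ge tq\cdot Z\ge\ell(tZ)$.
\end{proof}

\begin{theorem}\label{thm:regimes}
Let Assumption~\ref{ass:span} hold and let the model be frequency consistent. Consider any
sequence $(\gamma,s,N)$ along which $\gamma\to1$, $|N|\to\infty$,
$x(N)\to\theta\in\Delta^\circ$ and $\ve|N|\to\lambda\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\lambda=\infty$, then $\ve V^\gamma(s,N)\to G(\theta,0)$.
\item[(ii)] If $0<\lambda<\infty$, then $\ve V^\gamma(s,N)\to W(\lambda\theta)$.
\item[(iii)] Suppose $\rho$ is not the expectation. Then $w_0:=\lim_{r\downarrow0}W(r\theta)$
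exists and is the same for all $\theta\in\Delta^\circ$, and
$w_0\ge\sup_{\theta'\in\Delta^\circ}G^{\rm RN}(\theta')$. If $\lambda=0$, then
$\liminf\ve V^\gamma(s,N)\ge w_0$.
\item[(iv)] In the setting of (iii), suppose there is one state, $\cA$ is convex and $\cC$ is
convex in $a$. Then $w_0=\inf_a\max_i\cC(a,i)$, and $\ve V^\gamma(s,N)\to w_0$ if
$\lambda=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i). Fix $u,\eta>0$ and put $n=\lceil u/\ve\rceil$. The count vectors $N'$ reachable from
$N$ in at most $n$ steps satisfy $x(N')\to\theta$ uniformly. Let
$f=h^++(G(\theta,0)+2\eta)/\ve$, with $h^+$ as in Lemma~\ref{lem:G}(i) for $p=0$. By
\eqref{eq:unif}, eventually $\inf_aR_{N'}[\cC+\gamma f\circ g]\le f$ for all such $N'$. Hence
\[
\sup_{s'}\big(V^\gamma(s',N')-f(s')\big)\le
\gamma\max_i\sup_{s'}\big(V^\gamma(s',N'+e_i)-f(s')\big).
\]
After $n$ iterations we get $\limsup\ve V^\gamma(s,N)\le G(\theta,0)+2\eta+\bC e^{-u}$. Let
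$\eta\downarrow0$ and $u\to\infty$. The lower bound follows in the same way from $h^-$.

Part (ii) is contained in Theorem~\ref{thm:HJ}.

Part (iii). Let $\kappa,K$ be as in Lemma~\ref{lem:rho}(iii). Call $\theta,q\in\Delta^\circ$
\emph{close} if $|q_i-\theta_i|<\kappa\min\{\theta_i,q_i\}$ for all $i$. In that case every
$x$ on the segment $[\theta,q]$ satisfies $|q_i-x_i|\le\kappa x_i$. Since $\cC\ge0$, it
follows that $G(x,p)\ge q\cdot p-K$. By Lemma~\ref{lem:seg},
\[
W(r\theta)\ge-Ku+e^{-u}W(r\theta+uq).
\]
Letting $r\downarrow0$ and then $u\downarrow0$, we obtain
$\liminf_{r\downarrow0}W(r\theta)\ge\limsup_{u\downarrow0}W(uq)$. Closeness is symmetric and
reflexive, so the limit exists and is locally constant in $\theta$. It is constant because
$\Delta^\circ$ is connected. The bound on $w_0$ follows from \eqref{eq:RN}.

Now let $\lambda=0$ and put $v(N')=\ve\inf_{s'}V^\gamma(s',N')\ge0$. Lemma~\ref{lem:minor}
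with $Z^0=0$ and $\eta=1$ gives
\[
v(N')\ge-\ve+\gamma\sum_i\theta_iv(N'+e_i)
\]
when $|N'|$ is large and $x(N')\in\mathcal N$. Add to $N$, one at a time,
$\lfloor u/\ve\rfloor$ independent observations with law $\theta$. By the strong law of large
numbers and $|N|\to\infty$, the frequencies stay in $\mathcal N$ with probability tending to
one. The final count vector, multiplied by $\ve$, tends to $u\theta$ in probability.
Iterating up to the exit time and using Theorem~\ref{thm:HJ}, we get
$\liminf v(N)\ge-u+e^{-u}W(u\theta)$. Let $u\downarrow0$.

Part (iv). Here $G^{\rm RN}(\theta)=\inf_a\theta\cdot\cC(a,\cdot)$, which is continuous on
$\Delta$. Its supremum equals $\inf_a\max_i\cC(a,i)$ by the minimax theorem. This number is
also an upper bound for $\ve V^\gamma$, and hence for $W$.
\end{proof}

In the convex case, part (iv) says that any degree of aleatoric risk aversion turns the
value into the worst-case value once the horizon is much longer than the sample. The next
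example shows that the distortion can be large even when the sample is the longer of the
two.

\begin{example}[AVaR in closed form]\label{ex:avar}
Take one state, one action, $m=2$ and the cost vector $(1,0)$. Let $\rho$ be
$\mathrm{AVaR}^\beta$, the mean of the worst fraction $\beta\in(0,1)$ of outcomes. With
$\theta=(x,1-x)$, the true risk per period is $q(x)=\min\{1,x/\beta\}$. We claim that
\begin{equation}\label{eq:avar}
W(\lambda\theta)=\int_0^\infty e^{-u}
\min\Big\{1,\ \frac x\beta\Big(1+\frac u\lambda\Big)^{(1-\beta)/\beta}\Big\}\,du .
\end{equation}
Indeed, the minimum in \eqref{eq:avar} is the value of $q$ at time $u$ along the flow
$\dot y=(q,1-q)$ started at $\lambda\theta$. The right-hand side is $C^1$ on $\cO$, and so it
satisfies $W=q+q\,\partial_1W+(1-q)\,\partial_2W$. It is nondecreasing in $x$, which gives
$\partial_1W\ge\partial_2W$. For $p_1\ge p_2$ we have $G(\theta,p)=q+qp_1+(1-q)p_2$. Thus
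\eqref{eq:avar} is a classical solution of \eqref{eq:HJ}.

If $x<\beta$, the limit exceeds the true risk for every $\lambda$. Let $\beta=0.05$ and
$x=0.001$, so that the true risk is $0.02$. If the sample is five times as long as the
horizon, the minimum equals one for $u\ge5(50^{1/19}-1)\approx1.143$, and therefore
$W>0.31$. The risk is overstated more than fifteenfold, although the posterior is
concentrated at the true parameter.
\end{example}

\section{An impossibility theorem}

We now pass from values to decisions. The policy convergence in \cite[Theorem 2]{MCX} says
that the chosen actions approach the minimizers of $Q^\gamma_\theta$. Its cumulative
counterpart, for a policy $\pi$ that starts at $s_0$ without data, is the \emph{regret}
\[
\Reg^\gamma_\theta(\pi)=\E_\theta\sum_{t\ge0}\gamma^t\Lambda^\gamma_\theta(s_t,a_t),\qquad
\Lambda^\gamma_\theta(s,a):=Q^\gamma_\theta(s,a)-V^\gamma_\theta(s)\ge0 .
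\]
If $\rho$ is the expectation, the sum telescopes to the expected discounted cost of $\pi$
minus $V^\gamma_\theta(s_0)$, which is the usual regret. We call the regret \emph{sublinear}
if it is $o(1/\ve)$. In this section and in Section 6.2, cyclic problems have finitely many
states and actions. The uniform probability measure on $\Delta$ is written $d\theta$.

\subsection{The episodic benchmark}

For a cyclic problem of length $L$ and a monetary risk measure $R$, let
\[
d_\theta(R)=\sup\{|R(Z)-\rho_\theta(Z)|:\ \spn(Z)\le L\bC\}\le L\bC .
\]

\begin{lemma}\label{lem:cycle}
In a cyclic problem, $\Lambda^\gamma_\theta\le L\bC$. If the actions in one cycle are optimal
for the discounted $L$-stage recursion with one-step risk $R$ and a constant terminal value,
then each of them satisfies $\Lambda^\gamma_\theta\le2Ld_\theta(R)$.
\end{lemma}

\begin{proof}
Over one cycle, \eqref{eq:true} is an $L$-stage recursion with the constant terminal value
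$V^\gamma_\theta(s_0)$. Terminal constants affect neither the minimizers nor the gaps, so set
both to zero. All costs-to-go then lie in $[0,L\bC]$. By backward induction the two
$Q$-functions differ by at most $Ld_\theta(R)$.
\end{proof}

The \emph{episodic policy} of a model freezes $R_N$ at the start of each cycle and solves
this $L$-stage recursion, in the spirit of \cite{SZLW}. If the model is frequency
consistent and $\theta\in\Delta^\circ$, then $\E_\theta d_\theta(R_{N_t})\to0$ by
\eqref{eq:unif}, Lemma~\ref{lem:rho}(ii) and the law of large numbers. By
Lemma~\ref{lem:cycle}, the episodic policy has sublinear regret for each such $\theta$, and
also on average over $\theta$ by dominated convergence. Its regret is $O(\ve^{-1/2})$ if
\begin{equation}\label{eq:rate}
\E_\theta\,d_\theta(R_{N_t})=O(t^{-1/2}).
\end{equation}
By Lemma~\ref{lem:rho}(ii), \eqref{eq:rate} holds for the plug-in model. It also holds for
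the BCR model with a Dirichlet prior when the outer measure is the expectation, VaR or AVaR,
since each of these satisfies $|\rho^{\rm out}(Y)|\le c\,\E|Y|$ for a constant $c$.

\subsection{Linear regret}

Anticipating future learning destroys this guarantee.

\begin{theorem}\label{thm:regret}
Suppose $\rho$ is neither the expectation nor the essential supremum, and let $\lambda>0$.
There are a cyclic problem with two outcomes and two actions, and a constant $c_*>0$, such
that for every frequency consistent model and every choice of optimal policies,
\[
\liminf_{\gamma\uparrow1}\ \ve\int\E_\theta\Big[\sum_{t\ge\lambda/\ve}
\gamma^t\Lambda^\gamma_\theta(s_t,a_t)\Big]d\theta\ \ge\ c_* .
\]
\end{theorem}

Thus mistakes persist beyond any prescribed multiple of the horizon. By Fatou's lemma, the
regret fails to be sublinear for a set of $\theta$ of positive measure.

The theorem does not follow by differentiating the limit in Theorem~\ref{thm:HJ}. Decisions
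depend on the differences $V^\gamma(s,N+e_1)-V^\gamma(s,N+e_2)$, and uniform convergence of
$\ve V^\gamma$ does not control them. We show instead that a model which took the correct
action at most count vectors would have a value larger than the one in
Theorem~\ref{thm:HJ}. The idea of moving backward from a touching point, used in Step 3,
goes back to \cite{BJ}.

\begin{proof}
Let $m=2$. We identify a distribution $(x,1-x)$ with $x$, and put $f_x(z)=\rho_x((z,0))$.
Then $\rho_x(Z)=Z_2+f_x(Z_1-Z_2)$.

\emph{Step 1: a point at which bad news has a positive price.}
By Lemma~\ref{lem:rho}(iv), $f_{x_1}(M)<M$ for some $M>0$ and $x_1\in(0,1)$. Let $W_0\in[0,M]$
solve \eqref{eq:HJ} for the problem with one state, one action and cost vector $c=(M,0)$.
Its Hamiltonian is $G_0(x,p)=\rho_x(c+p)$. Write $W_0[r,x]=W_0(rx,r(1-x))$.

We have $W_0[2\lambda,x_1]<M$. Otherwise this point would maximize $W_0$, and the
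subsolution inequality with a constant test function would give $M\le f_{x_1}(M)$. By
\eqref{eq:RN}, $W_0[2\lambda,x]\ge xM$. Hence there is $x_2\in(x_1,1)$ with
$W_0[2\lambda,x_2]>W_0[2\lambda,x_1]$. Fix $x_3\in(x_2,1)$ and a $C^1$ function $\Psi$ with
$\Psi'>0$ such that
\[
\Psi(x_2)-\Psi(x_1)<W_0[2\lambda,x_2]-W_0[2\lambda,x_1],\qquad\Psi(x_3)-\Psi(x_2)>M .
\]
All maximizers of $W_0[2\lambda,\cdot]-\Psi$ on $[x_1,x_3]$ are interior. Consequently, for
large $k$ and $\phi(y)=\Psi(x(y))+k(|y|-2\lambda)^2$, the function $W_0-\phi$ attains its
maximum over $\{\lambda\le|y|\le3\lambda,\ x_1\le x(y)\le x_3\}$ at an interior point $y^*$.
Add $\|y-y^*\|^2$ to $\phi$ to make the maximum strict. With $x^*=x(y^*)$,
\[
D:=\partial_1\phi(y^*)-\partial_2\phi(y^*)=\Psi'(x^*)/|y^*|>0 .
\]

\emph{Step 2: an overpriced hedge.}
The function $\psi(z)=f_{x^*}(z)-x^*z$ is convex and nonnegative, and $\psi(0)=0$. By
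Lemma~\ref{lem:rho}(iii) we can fix $z\ge D$ with $\psi(z)>0$. Convexity gives
$\psi(z+D)>\psi(z)$ and $\psi(-z+D)\le\psi(-z)$. So there is $\nu>0$ with
\[
f_{x^*}(z)-f_{x^*}(-z)<\nu<f_{x^*}(z+D)-f_{x^*}(-z+D).
\]
Define the cost vectors $c^{\sf A}=(2z,z)$ and $c^{\sf B}=(\nu,z+\nu)$, and let
\[
\Gamma(x,p)=\rho_x(c^{\sf A}+p)-\rho_x(c^{\sf B}+p).
\]
The function $\Gamma$ is continuous, and $\Gamma(x^*,0)<0<\Gamma(x^*,\nabla\phi(y^*))$.

Consider the cyclic problem with $\cS=\{0,\dots,L-1\}$, $s_0=0$ and
$g(s,a,\xi)=s+1\bmod L$. In state $0$ the actions ${\sf A}$ and ${\sf B}$ have costs
$c^{\sf A}$ and $c^{\sf B}$. In all other states both actions have cost $c$. Let $\bC$ bound
the three cost vectors. The Hamiltonian is
\[
G_L(x,p)=\tfrac1L\min\{\rho_x(c^{\sf A}+p),\rho_x(c^{\sf B}+p)\}+\tfrac{L-1}L\rho_x(c+p).
\]
Since $|G_L-G_0|\le\bC/L$, Lemma~\ref{lem:comp} shows that the solution $W_L$ satisfies
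$|W_L-W_0|\le\bC/L$. For large $L$, the function $W_L-\phi$ therefore has a local maximum at
a point $y^\circ$ as near to $y^*$ as we wish. Fix $L$ so that, with $x^\circ=x(y^\circ)$ and
$p^\circ=\nabla\phi(y^\circ)$,
\begin{equation}\label{eq:flip}
\lambda<|y^\circ|<3\lambda,\qquad\Gamma(x^\circ,0)<0<\Gamma(x^\circ,p^\circ).
\end{equation}
The next state depends neither on the action nor on the noise. Hence there are $c_1>0$ and
an open interval $I\ni x^\circ$ such that
\begin{equation}\label{eq:gap}
\Lambda^\gamma_\theta(0,{\sf B})=-\Gamma(\theta,0)\ge c_1
\qquad\text{for all }\theta\in I\text{ and all }\gamma .
\end{equation}

\emph{Step 3: the correct action is too expensive for $W_L$.}
Put $c^0=c^{\sf A}$ and $c^j=c$ for $1\le j<L$. The subsolution inequality and
\eqref{eq:flip} give
\[
W_L(y^\circ)\le G_L(x^\circ,p^\circ)<\frac1L\sum_j\rho_{x^\circ}(c^j+p^\circ).
\]
Apply Lemma~\ref{lem:minor} at $x^\circ$ to each vector $c^j+p^\circ$, with $\eta$ small. We
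obtain affine functions $\ell_j$ with gradients $q^j\in\Delta$ such that
\[
W_L(y^\circ)<\bar b+\bar q\cdot p^\circ,\qquad
\bar b:=\frac1L\sum_j\ell_j(c^j),\quad\bar q:=\frac1L\sum_jq^j .
\]
Choose a closed ball $\B\subset\cO$ centered at $y^\circ$ on which $\lambda<|y|<3\lambda$ and
$x(y)$ lies in $I$ and in the neighborhoods supplied by Lemma~\ref{lem:minor}. Because
$W_L-\phi$ has a local maximum at $y^\circ$,
\[
W_L(y^\circ-u\bar q)\le W_L(y^\circ)-u\,\bar q\cdot p^\circ+o(u)
<(1-e^{-u})\bar b+e^{-u}W_L(y^\circ)
\]
for small $u>0$. Fix such a $u$ with $y^-:=y^\circ-u\bar q$ in the interior of $\B$, and let
$d=(1,-1)$. By continuity there are $\sigma,r>0$ such that
\begin{equation}\label{eq:viol}
W_L(y^-+\tau d)+\sigma\le(1-e^{-u})\bar b+e^{-u}W_L(y^\circ+\tau d)\qquad(|\tau|\le r),
\end{equation}
and such that the segments $[y^-+\tau d,\ y^\circ+\tau d]$, $|\tau|\le r$, lie in the interior
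of $\B$. None of the choices so far depends on the model.

\emph{Step 4: counting the mistakes.}
Fix a frequency consistent model and put $v(N)=\ve V^\gamma(|N|\bmod L,\,N)$. Let $\cE$ be
the set of $N$ such that $\ve N\in\B$, $L$ divides $|N|$, and ${\sf A}$ is not a minimizer in
\eqref{eq:bell} at $(0,N)$. Replacing $c^{\sf B}$ by $c^{\sf A}$ changes the one-step risk by
at most $\bC$. For small $\ve$ we have $R_N\ge\ell_j$ whenever $\ve N\in\B$. For these $N$,
with $j=|N|\bmod L$, it follows that
\begin{equation}\label{eq:lin}
v(N)\ge\ve\ell_j(c^j)+\gamma\sum_iq^j_i\,v(N+e_i)-\ve\bC\,\mathbf 1_{\cE}(N).
\end{equation}

We average \eqref{eq:lin} along an auxiliary random walk. Let $J$ be uniform on the integers
in $[-r/\ve,r/\ve]$ and set $X_0=\lfloor y^-/\ve\rfloor+Jd$. Let $X_{t+1}-X_t=e_i$ with
probability $q^j_i$, where $j=|X_t|\bmod L$. Since $|X_t|$ is deterministic, we take the
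increments independent of each other and of $J$. A given count vector can be visited at only
one time, and it is visited with probability at most $\ve/r$. Therefore
\[
\sum_t\Prob(X_t\in\cE)\le\ve\,\#\cE/r .
\]
Let $n=\lfloor u/\ve\rfloor$. By Kolmogorov's inequality,
\[
\max_{t\le n}\big\|\ve X_t-(y^-+\ve Jd+\ve t\bar q)\big\|\to0\quad\text{in probability}.
\]
In particular, $\ve X_t$ stays in $\B$ up to time $n$ with probability tending to one.
Iterate \eqref{eq:lin} up to the earlier of $n$ and the exit time. Since $0\le v\le\bC$, we
obtain
\[
\E v(X_0)\ge(1-e^{-u})\bar b+e^{-u}\,\E v(X_n)-\bC\ve^2\,\#\cE/r-o(1).
\]
By Theorem~\ref{thm:HJ}, $\E v(X_0)=\E W_L(y^-+\ve Jd)+o(1)$ and
$\E v(X_n)=\E W_L(y^\circ+\ve Jd)+o(1)$. Comparison with \eqref{eq:viol} yields
\begin{equation}\label{eq:count}
\liminf_{\gamma\uparrow1}\ \ve^2\,\#\cE\ge\sigma r/\bC .
\end{equation}

\emph{Step 5: the real data meet the mistakes.}
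Draw $\theta$ uniformly and then draw the data from $\Prob_\theta$. Let $N\in\cE$ and $t=|N|$,
so that $\lambda/\ve<t<3\lambda/\ve$. The event $\{N_t=N\}$ has probability $1/(t+1)$. Given
this event, $\theta$ has a Beta distribution with mean $x(N)+O(1/t)$ and variance $O(1/t)$.
The set $x(\B)$ is a compact subset of $I$. Hence, for small $\ve$ and all $N\in\cE$,
\[
\Prob(N_t=N,\ \theta\in I)\ge\frac{\ve}{8\lambda},\qquad\gamma^t\ge e^{-4\lambda}.
\]
On $\{N_t=N\}$ the state is $0$ and every optimal policy selects ${\sf B}$. Summing over
$N\in\cE$ and using \eqref{eq:gap} and \eqref{eq:count} proves the theorem with
$c_*=c_1e^{-4\lambda}\sigma r/(8\lambda\bC)$.
\end{proof}

\subsection{The risk measures that permit learning}

Combining the preceding results gives a complete characterization.

\begin{theorem}\label{thm:dichotomy}
For a law invariant convex monetary risk measure $\rho$, the following are equivalent.
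\begin{itemize}
\item[(a)] $\rho$ is the expectation or the essential supremum.
\item[(b)] In every problem satisfying Assumption~\ref{ass:span}, the limit in
Theorem~\ref{thm:HJ} is the true value, that is, $W(y)=G(x(y),0)$ on $\cO$.
\item[(c)] For every $m$ there is a frequency consistent model which, in every cyclic
problem, has optimal policies $\pi^\gamma$ with
$\ve\int\Reg^\gamma_\theta(\pi^\gamma)\,d\theta\to0$ as $\gamma\uparrow1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). For the expectation, $G(\theta,p)=G(\theta,0)+\theta\cdot p$. The
continuous function $G(x(y),0)$ is constant along rays, so every test function satisfies
$x(y)\cdot\nabla\phi(y)=0$ at a touching point. Hence it solves \eqref{eq:HJ}. For the
essential supremum, $G$ does not depend on $\theta\in\Delta^\circ$, and the constant
$G(\theta,0)$ solves \eqref{eq:HJ}.

(b)$\Rightarrow$(a). If (a) fails, take the problem with cost $(M,0)$ from Step 1 above. Its
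true value at $x_1$ is $f_{x_1}(M)<M$, whereas $W_0[r,x_1]\to M$ as $r\downarrow0$ by
Theorem~\ref{thm:regimes}(iv).

(a)$\Rightarrow$(c). For the essential supremum, the model $R_N(Z)=\max_iZ_i$ has zero regret
for every $\theta\in\Delta^\circ$. For the expectation, take the BCR model with the uniform
prior and the expectation as outer measure. It is the classical Bayes-adaptive MDP, so its
optimal policy minimizes $\int\Reg^\gamma_\theta\,d\theta$ over all policies. It therefore does
at least as well as the episodic policy of Section 5.1.

(c)$\Rightarrow$(a) follows from Theorem~\ref{thm:regret}.
\end{proof}

Apart from the two extreme risk attitudes, a DM must thus give up one of three things: the
nested Bellman equation, frequency consistency, or sublinear regret. The BCR model gives up
the third, and the episodic policy gives up the first. The next section shows how to give up
the second.

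\section{Time consistent remedies}

We now allow the one-step risk to depend on the ordered history $\boldsymbol\xi^t$. The
value $V^\gamma(s,\boldsymbol\xi^t)$ is defined by \eqref{eq:bell} with histories in place of
counts. The objective is still nested, and hence time consistent.

\subsection{Nested confidence sets}

The first remedy prevents future data from undoing what past data have established. It uses
a confidence sequence in the sense of \cite{DR}. Fix $\delta\in(0,1)$ and put
$r_t=\sqrt{\log(4mt^2/\delta)/(2t)}$. Let $\Theta_0=\Delta$ and
\[
\Theta_t=\Theta_{t-1}\cap\{\theta:\ \|\theta-x(N_t)\|_\infty\le r_t\},
\]
unless this set is empty, in which case $\Theta_t=\Theta_{t-1}$. The \emph{confined} BCR model
applies the outer measure under the image of the posterior by the Euclidean projection onto
$\Theta_t$. Its belief state consists of the counts and the $2m$ endpoints of a box.

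\begin{theorem}\label{thm:cap}
Let $\theta\in\Delta^\circ$, let Assumption~\ref{ass:span} hold, and let $B$ be its constant
for $\cK=\{\theta\}$. Take any prior of full support and any law invariant monetary outer
measure. With $\Prob_\theta$-probability at least $1-\delta$, the confined model satisfies
\[
\sup_{0<\gamma<1}\ \sup_{s\in\cS}\ (1-\gamma)
\big|V^\gamma(s,\boldsymbol\xi^t)-V^\gamma_\theta(s)\big|
\le\frac{4(\bC+4B)}{\theta_{\min}}\,r_t\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\begin{proof}
By Hoeffding's inequality, $\|x(N_t)-\theta\|_\infty\le r_t$ for all $t\ge1$ outside an event
of probability at most $\sum_t\delta/(2t^2)<\delta$. Fix $t$ and work outside that event.
Then $\theta\in\Theta_t$, and all points of $\Theta_t$ are within $2r_t$ of $\theta$ in the
supremum norm. Along every continuation of $\boldsymbol\xi^t$, however unlikely, the later
sets are contained in $\Theta_t$. By Lemma~\ref{lem:rho}(ii), the one-step risk $R$ at
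$\boldsymbol\xi^t$ and at each continuation satisfies
\[
|R(Z)-\rho_\theta(Z)|\le4r_t\spn(Z)/\theta_{\min}.
\]
For $Z=\cC(s,a,\cdot)+\gamma V^\gamma_\theta(g(s,a,\cdot))$ we have $\spn(Z)\le\bC+4B$ by
Lemma~\ref{lem:G}(iii). Let $e$ be the supremum of $|V^\gamma-V^\gamma_\theta|$ over all states
and all these histories. The two Bellman equations give
$e\le4r_t(\bC+4B)/\theta_{\min}+\gamma e$, which is the claim.
\end{proof}

\subsection{Sparse updating}

The second remedy removes the motive to hedge in most periods. Given a model $(R_N)$, its
\emph{sparse} version uses $R_{\tilde N_t}$ at time $t$, where $\tilde N_t$ counts only the
observations with indices $\lceil k^{3/2}\rceil\le t$, $k=1,2,\dots$. Its belief state is
$(t,\tilde N_t)$.

\begin{theorem}\label{thm:thin}
Let $(R_N)$ be frequency consistent and let $\theta\in\Delta^\circ$. In every cyclic problem,
the optimal policies of the sparse version have regret $o(1/\ve)$. If \eqref{eq:rate} holds,
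their regret is $O(\ve^{-2/3})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cycle}, the cycles that contain a counted observation contribute at most
$L^2\bC\sum_k\gamma^{k^{3/2}-L}=O(\ve^{-2/3})$. In any other cycle the one-step risk is fixed,
and the value at the end of the cycle does not depend on what happens during it. By
Lemma~\ref{lem:cycle} again, these cycles contribute at most
\[
2L\sum_t\gamma^t\,\E_\theta\,d_\theta(R_{\tilde N_t}).
\]
The vector $\tilde N_t$ counts $\lfloor t^{2/3}\rfloor$ independent observations. The
expectation therefore tends to zero, and it is $O(t^{-1/3})$ under \eqref{eq:rate}. Both
claims follow by summation.
\end{proof}

\section{Concluding remarks}

We have shown that a nested risk-averse model with learning does not approximate the true
risk-averse problem on the time scale of its own objective. Its value solves a
Hamilton--Jacobi equation in which each outcome is charged for its effect on future
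beliefs. This equation is common to all frequency consistent models. It returns the true
value in all problems only for the expectation and the essential supremum, and for every
other law invariant convex inner measure it leads to linear regret in some problem.

Several questions remain. First, our proofs require finitely many outcomes and a convex
inner measure, so unbounded conjugate families and an inner VaR are not covered. Second,
Theorem~\ref{thm:regret} constructs a bad problem for each inner measure. It does not say
that every problem is bad, and it would be useful to characterize those in which decisions
stay correct although values do not. Third, we do not know whether the exponent $2/3$ in
Theorem~\ref{thm:thin} can be lowered to the episodic exponent $1/2$ by a time consistent
model whose one-step risk converges almost surely to the true one.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
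We double the variables as in \cite{CIL}, with a barrier adapted to the monotonicity of $G$.
Let $U_1$ be a subsolution and $U_2$ a supersolution. Put $\chi(y)=\sum_i(y_i+1/y_i)$. Its
sublevel sets are compact subsets of $\cO$, and $\partial_i\chi\le1$ for every $i$. Fix
$y^0\in\cO$ and $\delta>0$, and for $\eta>0$ define
\[
\Phi_\eta(y,z)=U_1(y)-U_2(z)-\delta\chi(y)-\frac{\|y-z\|^2}{2\eta},\qquad y,z\in\cO .
\]
On the set where $\Phi_\eta\ge\Phi_\eta(y^0,y^0)$, both $\chi(y)$ and $\|y-z\|^2/\eta$ are
bounded independently of $\eta$. For small $\eta$, the maximum $m_\eta$ of $\Phi_\eta$ is
therefore attained at a point $(y_\eta,z_\eta)$ in a fixed compact subset of $\cO\times\cO$.
The numbers $m_\eta$ decrease to a finite limit as $\eta\downarrow0$, and
$m_{2\eta}\ge m_\eta+\|y_\eta-z_\eta\|^2/(4\eta)$. Hence $\|y_\eta-z_\eta\|^2/\eta\to0$.

Let $p_\eta=(y_\eta-z_\eta)/\eta$. The viscosity inequalities and Lemma~\ref{lem:G}(ii) give
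\[
U_1(y_\eta)\le G\big(x(y_\eta),p_\eta+\delta\nabla\chi(y_\eta)\big)\le G(x(y_\eta),p_\eta)+\delta,
\qquad U_2(z_\eta)\ge G(x(z_\eta),p_\eta).
\]
The map $x(\cdot)$ is Lipschitz on compact subsets of $\cO$. By Lemma~\ref{lem:G}(ii), there
is a constant $c$ independent of $\eta$ such that
\[
U_1(y^0)-U_2(y^0)-\delta\chi(y^0)\le U_1(y_\eta)-U_2(z_\eta)
\le\delta+c\Big(\|y_\eta-z_\eta\|+\frac{\|y_\eta-z_\eta\|^2}{\eta}\Big).
\]
Letting $\eta\downarrow0$ and then $\delta\downarrow0$ gives $U_1(y^0)\le U_2(y^0)$.
\end{proof}

\end{document}
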